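# A POLYLOGARITHMIC INTEGRALITY RATIO FOR SKEW BISUPERMODULAR SETPAIR RELAXATIONS

Claude

*Autonomous unpublished manuscript*

Many connectivity problems ask for a cheapest set of edges that joins the two sides of each *setpair* a prescribed number of times. Cheriyan, Vempala and Vetta introduced *skew bisupermodular* requirement functions as a common setting for the Steiner network, element connectivity and $k$-vertex connectivity problems. For the class as a whole, their iterative rounding method gives a guarantee of $O(\sqrt{|E|})$. We prove that, for every undirected graph and every skew bisupermodular function with a feasible setpair relaxation, the integrality ratio is $O(\log(k+1)\log(\gamma+2))$. Here $k$ is the largest requirement, and $\gamma$ is the largest number of vertices lying on neither side of a setpair with positive requirement. In particular, the ratio is $O(\log^2 n)$ on simple $n$-vertex graphs. The proof gives a deterministic polynomial-time algorithm, provided that an oracle finds a most deficient setpair between two given setpairs. The main step turns the optimal dual solutions of many overlapping subproblems into one dual solution, at a loss of a factor of four. An example shows that some dependence on $\gamma$ is necessary, even for $k=1$.

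*Mathematics Subject Classification:* 68W25, 90C35; 05C40, 90C27

## 1. Introduction

Most approximation algorithms for designing a cheap, well-connected network rely on uncrossing: two cuts that cross are exchanged for two that do not, with no loss in total requirement. It is natural to ask how much this property gives by itself. For edge connectivity, Jain [14] showed that it gives a factor of two. We study the corresponding question for vertex connectivity, where a cut has two sides and also a set of deleted vertices.

Let $G=(V,E)$ be an undirected graph with $n$ vertices and non-negative edge costs. In the formulation of Frank and Jordán [10], a *setpair* $W=(W_t,W_h)$ is a pair of disjoint vertex sets, and a solution must contain at least $f(W)$ edges between $W_t$ and $W_h$. Two classes of functions $f$ have been studied extensively.

In the first class, every two setpairs with positive requirements can be uncrossed, in at least one of two ways. This class contains the Steiner network and element connectivity problems. Fleischer, Jain and Williamson [8] gave a 2-approximation algorithm for it; see also [4, 6].

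The second class consists of the *crossing bisupermodular* functions [10], and contains the $k$-vertex connectivity problem. Here only crossing setpairs can be uncrossed, but always in the same way. For requirements in $\{0,1\}$, Nutov [17] obtained a guarantee of $O(\log n)$, building on [7, 15]. Repeated augmentation then gives $O(\log k\log n)$ for requirements up to $k\ge 2$. Constant guarantees are known for symmetric functions when $n$ is large compared with the number of deleted vertices [4, 18]. Belgi and Nutov [2] recently obtained a constant for the $k$-vertex connectivity problem with arbitrary $n$ and $k$.

Cheriyan, Vempala and Vetta [6] united the two classes. They call $f$ *skew bisupermodular* if overlapping setpairs with positive requirements can be uncrossed in at least one of the two ways. (Some later papers use this name for the first class. We keep the original, wider meaning.) They proved that this condition suffices to uncross the tight constraints of a basic solution. With a bound from [5], iterative rounding then gives a guarantee of $O(\sqrt{|E|})$. We know of no earlier improvement for the full class. The example of Aazami, Cheriyan and Laekhanukit [1] shows that basic solutions need not have an edge of inverse polylogarithmic value.

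We show that the integrality ratio is nevertheless polylogarithmic. Let $k$ be the maximum of $f$, and let $\gamma$ be the maximum of $|V\setminus(W_t\cup W_h)|$ over the setpairs with $f(W)>0$. For every skew bisupermodular $f$, a fractional solution can be converted into an integral one that costs $O(\log(k+1)\log(\gamma+2))$ times as much. This is $O(\log n)$ for bounded requirements, and $O(\log^2 n)$ for all requirements on simple graphs. The algorithm runs in polynomial time with the oracle described in Section 4. It does not improve the constants known for the particular problems above; its contribution is that uncrossing alone suffices.

The difficulty can be seen in Nutov's algorithm [17]. It groups some of the deficient setpairs into *halos*, one for each minimal deficient setpair, and covers the cheapest halo. In the crossing case no directed edge serves two halos, so their costs add up to at most the directed optimum. In the skew case one edge may serve arbitrarily many halos. This already happens at a Steiner vertex in the Steiner tree problem. There one can appeal to shortest paths or multiflows, but a general requirement function offers no such description.

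Our main structural result is that the halo costs still add up to at most four times the fractional optimum. We take an optimal dual solution for each halo separately and trim these solutions against one another. A vertex stays in a dual set only to the extent that it lies deeper there than in the competing solutions. The trimming preserves the total dual value and at most doubles the load of each solution on a directed edge. Afterwards no directed edge is loaded by two solutions.

The remaining ingredients are adapted from earlier work. They are augmentation by maximum deficiency [11], greedy removal of halos [17], doubling the size of the smallest deficient set [16], and the primal-dual method [20]. We also use the observation that setpairs with large sides can always be uncrossed, which underlies the independence-free graphs of [4, 13].

Section 2 gives the definitions and the elementary properties of halos. Section 3 bounds the total cost of the halos. Section 4 derives the approximation algorithm, and Section 5 shows that the ratio cannot be bounded in terms of $k$ alone.

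## 2. Skew Bisupermodular Functions and Their Halos

The graph $G$ may have parallel edges, and its costs $c$ are non-negative rationals. For a setpair $W=(W_t,W_h)$, we call $W_t$ the *tail*, $W_h$ the *head*, and $V\setminus(W_t\cup W_h)$ the *boundary*. The tail and the head are the *sides* of $W$. An edge *covers* $W$ if it has one end on each side. Let $\delta(W)$ be the set of these edges, and write $d_F(W)=|F\cap\delta(W)|$ for $F\subseteq E$. The setpair relaxation is

$$
\text{(LP)}\qquad \min\bigl\{\,c\cdot x \;:\; x(\delta(W))\ge f(W)\ \text{ for all setpairs } W,\quad 0\le x\le 1\,\bigr\}.
$$

### 2.1. Operations on Setpairs

Write $W\le Y$ if $W_t\subseteq Y_t$ and $W_h\supseteq Y_h$. We then say that $W$ is *below* $Y$. The *reverse* of $W$ is $\overline W=(W_h,W_t)$. Define

$$
W\wedge Y=(W_t\cap Y_t,\ W_h\cup Y_h),\qquad W\vee Y=(W_t\cup Y_t,\ W_h\cap Y_h),\qquad W\setminus Y=W\wedge\overline Y .
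$$

(In [6], $\wedge$ and $\vee$ are written $\oplus$ and $\otimes$, and the order is the opposite one.) Checking one edge at a time shows that, for every edge set $F$,

$$
\begin{aligned}
d_F(W\wedge Y)+d_F(W\vee Y)&\le d_F(W)+d_F(Y),\\
d_F(W\setminus Y)+d_F(Y\setminus W)&\le d_F(W)+d_F(Y).
\end{aligned}\tag{1}
$$

Let $\rho(W)=|W_t|-|W_h|$. This function is strictly increasing, and $\rho(W\wedge Y)+\rho(W\vee Y)=\rho(W)+\rho(Y)$. Hence, for incomparable $W$ and $Y$,

$$
\rho(W\wedge Y)^2+\rho(W\vee Y)^2>\rho(W)^2+\rho(Y)^2. \tag{2}
$$

Two setpairs are *dependent* if their tails meet and their heads meet. They *cross* if they are dependent and incomparable. We say that $W$ and $Y$ are *linked* if $W$ is dependent with $Y$ or with $\overline Y$. They *overlap* if $W$ crosses $Y$ or $\overline Y$.

### 2.2. Skew Bisupermodular Functions and Skew Families

Following [6], a non-negative integer function $f$ on setpairs is *skew bisupermodular* if all overlapping $W,Y$ with $f(W),f(Y)>0$ satisfy

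$$
f(W)+f(Y)\le\max\bigl\{\,f(W\wedge Y)+f(W\vee Y),\ \ f(\overline W\wedge Y)+f(\overline W\vee Y)\,\bigr\}.
$$

Replacing $f(W)$ by $\max\{f(W),f(\overline W)\}$ does not change (LP). It also preserves the condition, which we may apply to the orientations attaining the two maxima. So we assume that $f(W)=f(\overline W)$. The second sum then equals $f(W\setminus Y)+f(Y\setminus W)$.

Let $\mathcal F$ be a family of setpairs with non-empty sides, closed under reversal. We call $\mathcal F$ a *skew family* if all linked $W,Y\in\mathcal F$ satisfy

$$
W\wedge Y,\ W\vee Y\in\mathcal F\qquad\text{or}\qquad W\setminus Y,\ Y\setminus W\in\mathcal F. \tag{3}
$$

Reversing $Y$ interchanges the two alternatives. In particular, (3) holds automatically when $W$ is comparable with $Y$ or with $\overline Y$.

A *cover* of $\mathcal F$ is an edge set that covers every member. A *fractional cover* is a vector $x\ge0$ with $x(\delta(W))\ge1$ for every member $W$. The *residual family* $\mathcal F_J$ consists of the members not covered by the edge set $J$. By (1), a residual family of a skew family is skew.

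### 2.3. Cores, Anchors and Halos

Let $\mathcal F$ be a skew family. Its minimal members are its *cores*. We need a slightly more general notion, since buying edges can increase the number of cores. A set $\mathcal K$ of setpairs with non-empty sides is a set of *anchors* for $\mathcal F$ if:

(A1) every member of $\mathcal F$ is above some anchor;

(A2) an anchor that is dependent with a member of $\mathcal F$ is below that member.

Anchors need not belong to $\mathcal F$.

**Lemma 2.1.** *The cores of a skew family form a set of anchors. Distinct cores are not dependent, and there are at most $n(n-1)$ cores.*

**Proof.** Property (A1) is clear. Let a core $C$ be dependent with a member $W$. Then $C\setminus W$ is strictly below $C$, so it is not a member. By (3), $C\wedge W$ is a member, and hence $C\le W$. This proves (A2) and the second assertion. Thus distinct cores $C$ have disjoint non-empty sets $C_t\times C_h$, which gives the count. ∎

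Given anchors $\mathcal K$, the *halo* $\mathcal H(C)$ of $C\in\mathcal K$ consists of the members of $\mathcal F$ that are above $C$ and above no other anchor. By (A1), a member of $\mathcal F$ that is below a member of $\mathcal H(C)$ also belongs to $\mathcal H(C)$.

**Lemma 2.2.** *Let $C$ be an anchor and let $W\in\mathcal H(C)$.*

*(a) If $Y\in\mathcal F$, $Y\ge C$, and the heads of $W$ and $Y$ meet, then $W\wedge Y\in\mathcal H(C)$. If in addition $Y\in\mathcal H(C)$, then $W\vee Y\in\mathcal H(C)$.*

*(b) If $Y\in\mathcal H(D)$ for an anchor $D\ne C$, and $W,Y$ are linked, then $W\setminus Y\in\mathcal H(C)$ and $Y\setminus W\in\mathcal H(D)$. In particular, $C\le\overline Y$ and $D\le\overline W$.*

**Proof.** (a) The setpairs $W$ and $Y$ are dependent. The setpair $W\setminus Y$ is below $W$, and its tail misses $C_t$, so it is not a member. By (3), $W\wedge Y$ and $W\vee Y$ are members, and the first lies in $\mathcal H(C)$.

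An anchor below $W\vee Y$ has a head containing $W_h\cap Y_h$ and a tail meeting $W_t$ or $Y_t$. By (A2), it is below $W$ or $Y$. If $Y\in\mathcal H(C)$, it must therefore be $C$.

(b) If $W\wedge Y$ were a member, it would lie in both halos, which is impossible. So the second alternative of (3) holds. The two differences are below $W$ and $Y$ respectively, and hence lie in the stated halos. ∎

## 3. Bounding the Total Cost of the Halos via Trimmed Dual Solutions

Replace each edge by two opposite arcs of the same cost. An arc $pq$ *leaves* $W$ if $p\in W_t$ and $q\in W_h$. For an anchor $C$, let $\mu(C)$ be the minimum cost of a set of arcs such that each member of $\mathcal H(C)$ is left by one of them. The underlying edges cover $\mathcal H(C)$ at cost at most $\mu(C)$.

**Theorem 3.1.** *Let $\mathcal F$ be a skew family with anchors $\mathcal K$, and let $x$ be a fractional cover of $\mathcal F$. Then*

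$$
\sum_{C\in\mathcal K}\mu(C)\le 4\,c\cdot x .
$$

We use Frank's integrality theorem for intersecting biset families [9]. In our notation it reads as follows.

**Theorem 3.2 (Frank).** *Let $\mathcal H$ be a family of setpairs in a digraph, each left by some arc. Suppose that $W\wedge Y$ and $W\vee Y$ belong to $\mathcal H$ whenever $W,Y\in\mathcal H$ and their heads meet. Then the non-negative arc vectors that put weight at least one on the arcs leaving each member form an integral polyhedron.* ∎

By Lemma 2.2(a), this applies to each halo. Thus $\mu(C)$ is the maximum of $\sum_W y_W$ over all vectors $y\ge0$ on $\mathcal H(C)$ such that, for each arc $a$, the setpairs left by $a$ have total weight at most $c_a$.

Among the optimal vectors, choose a rational one that maximizes $\sum_W y_W\rho(W)^2$. Suppose that two incomparable setpairs in its support have intersecting heads. Moving a small weight from both to their meet and join preserves feasibility, by Lemma 2.2(a) and the directed form of the first inequality in (1). This contradicts (2). So two setpairs in the support are comparable whenever their heads meet.

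Multiply the costs by a common integer so that all the chosen vectors are integral. Replace each setpair $W$ of the solution for $C$ by $y_W$ copies, which we call the *nodes of $C$*. Order the nodes as their setpairs are ordered, and put the copies of each setpair in an arbitrary linear order. We have the following properties.

(N1) The anchor $C$ has $\mu(C)$ nodes.

(N2) An arc $a$ leaves at most $c_a$ nodes of $C$.

(N3) Two nodes of $C$ are comparable if their heads meet.

We first trim one solution against one other. Fix distinct anchors $C$ and $D$. A node $W$ of $C$ *faces* $D$ if $D\le\overline W$. Every node below such a node also faces $D$. The heads of these nodes contain $D_t$, so by (N3) they form a chain. Number it from the top, and do the same for the nodes of $D$ that face $C$:

$$
W^0\ge W^1\ge\dots\ge W^{L-1},\qquad\quad Y^0\ge Y^1\ge\dots\ge Y^{M-1}.
$$

Either chain may be empty. Put $Y^j=(\emptyset,V)$ for $j\ge M$, so that subtracting $Y^j$ has no effect. For $0\le r<L$, define

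$$
T_D(W^r)=\bigvee_{j=0}^{L-1-r}\bigl(W^{r+j}\setminus Y^j\bigr). \tag{4}
$$

This setpair has a simple description. For a vertex $v$, let $a(v)$ be the number of nodes $W^i$ with $v$ in the tail, and let $b(v)$ be the number with $v$ outside the head. Define $a'(v)$ and $b'(v)$ in the same way from $Y^0,\dots,Y^{M-1}$. Note that $a\le b$ and $a'\le b'$.

**Lemma 3.3.** *The setpair $T_D(W^r)$ belongs to $\mathcal H(C)$, is below $W^r$, and has its head contained in $W^r_h\cup Y^0_t$. Moreover,*

$$
T_D(W^r)=\bigl(\{v: a(v)-b'(v)>r\},\ \{v: b(v)-a'(v)\le r\}\bigr). \tag{5}
$$

**Proof.** For $j<M$, the tails of $W^{r+j}$ and $\overline{Y^j}$ both contain $C_t$, and their heads both contain $D_t$. So $W^{r+j}$ and $Y^j$ are linked, and $W^{r+j}\setminus Y^j\in\mathcal H(C)$ by Lemma 2.2(b). The same membership is trivial for $j\ge M$.

Every term of (4) has $D_t$ in its head, so the join lies in $\mathcal H(C)$ by Lemma 2.2(a). Every term is below $W^r$, and so is the join. The term $j=0$ gives the assertion about the head.

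A vertex $v$ is in the tail of the $j$-th term exactly when $b'(v)\le j<a(v)-r$. It is outside the head of that term exactly when $a'(v)\le j<b(v)-r$. Since $a(v),b(v)\le L$, any $j$ satisfying either condition is in the range of (4). This proves (5). ∎

We now trim against all the other solutions at once. For a node $W$ of $C$, let

$$
W^*=W\wedge\bigwedge_{D:\ W\text{ faces }D}T_D(W).
$$

Each $T_D(W)$ is computed from the original nodes. Its head contains $W_h$, so Lemma 2.2(a) gives $W^*\in\mathcal H(C)$. Lemma 3.3 also gives the following property.

(P) If $q\in W^*_h\setminus W_h$, then $q\in Y_t$ for some node $Y$ of an anchor $D$, where $W$ faces $D$ and $Y$ faces $C$.

Trimming enlarges heads. The next lemma shows that it does not make a node face a new anchor, and that it keeps incomparable nodes apart.

**Lemma 3.4.** *Let $W$ and $X$ be nodes of $C$.*

*(a) If an anchor $D$ satisfies $D\le\overline{W^*}$, then $W$ faces $D$.*

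*(b) If the heads of $W^*$ and $X^*$ meet, then the nodes $W$ and $X$ are comparable.*

**Proof.** (a) We have $C_t\subseteq W^*_t\subseteq D_h$. Take $v\in D_t\subseteq W_h^*$.

If $v\in W_h$, then $D$ and $\overline W$ have $v$ in their tails and $C_t$ in their heads. Since $\overline W\in\mathcal F$, (A2) gives $D\le\overline W$.

Otherwise, by (P), $v\in Y_t$ for a node $Y$ of an anchor $D'$, where $W$ faces $D'$ and $Y$ faces $C$. Now $D$ and $Y$ have $v$ in their tails and $C_t$ in their heads. So $D\le Y$, which forces $D=D'$.

(b) Let $q$ lie in both heads. If $q\in W_h\cap X_h$, we apply (N3). So suppose that $q\notin W_h$, and take $D$ and $Y$ as in (P). The setpairs $X^*$ and $\overline Y$ have $C_t$ in their tails and $q$ in their heads. By Lemma 2.2(b), $D\le\overline{X^*}$. By part (a), $X$ faces $D$. Thus $W_h$ and $X_h$ both contain $D_t$, and (N3) applies. ∎

**Lemma 3.5.** *No arc leaves trimmed nodes of two different anchors.*

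**Proof.** Suppose that $pq$ leaves $W^*$ and $Y^*$, where $W$ is a node of $C$ and $Y$ is a node of $D\ne C$. Then $W^*$ and $Y^*$ are dependent. By Lemmas 2.2(b) and 3.4(a), $W$ faces $D$ and $Y$ faces $C$.

The vertex $p$ therefore lies in the tails of both $T_D(W)$ and $T_C(Y)$. Applying (5) to each gives $a(p)>b'(p)$ and $a'(p)>b(p)$. This contradicts $a\le b$ and $a'\le b'$. ∎

**Lemma 3.6.** *An arc of cost $\lambda$ leaves at most $2\lambda$ trimmed nodes of any one anchor.*

**Proof.** Let the arc be $pq$, and consider the nodes of $C$ whose trimmed versions it leaves. We may assume there are some. By Lemma 3.4(b), they form a chain. Let $X$ be its lowest node and $W$ its highest. Then $p\in X^*_t\subseteq X_t$.

If $q\in W_h$, the arc leaves every original node from $X$ to $W$. By (N2), there are at most $\lambda$ of them.

Otherwise, $q$ lies in the head of $T_D(W)$ for some anchor $D$ faced by $W$. The nodes below $W$ face $D$ too. In the numbering for the pair $C,D$, write $W=W^r$ and $X=W^s$, with $r\le s$. It suffices to show that $s-r+1\le2\lambda$.

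Since $p$ lies in the tail of $T_D(X)$, formula (5) gives

$$
a(p)-b'(p)\ge s+1,\qquad b(q)-a'(q)\le r .
$$

Subtracting, we obtain

$$
s-r+1\le\bigl(a(p)-b(q)\bigr)+\bigl(a'(q)-b'(p)\bigr).
$$

The arc $pq$ leaves $W^i$ whenever $b(q)\le i<a(p)$. So the first difference is at most $\lambda$, by (N2) for $C$. The opposite arc $qp$ leaves $Y^j$ whenever $b'(p)\le j<a'(q)$. So the second difference is at most $\lambda$, by (N2) for $D$. ∎

**Proof of Theorem 3.1.** By Lemmas 3.5 and 3.6, each of the two arcs of an edge $e$ leaves at most $2c_e$ trimmed nodes in total. Every trimmed node belongs to $\mathcal F$. Summing over the nodes $W$ of all anchors and using (N1),

$$
\sum_{C\in\mathcal K}\mu(C)\le\sum_W x(\delta(W^*))\le\sum_{e\in E}4c_ex_e .\qquad∎
$$

## 4. An Approximation Algorithm for Skew Bisupermodular Requirements

We can now prove our main theorem. Write $H_k=1+\frac12+\dots+\frac1k$ and

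$$
\alpha(\gamma)=16+8\ln\max\{1,\gamma\}.
$$

A *deficiency oracle* for $f$ takes an edge set $F$ and setpairs $A\le B$. It returns a setpair $W$ that maximizes $f(W)-d_F(W)$ subject to $A\le W\le B$, together with this maximum, or it reports that the maximum is not positive. For $k$-vertex connectivity, for example, this amounts to minimum cut computations.

**Theorem 4.1.** *Let $G$ be an undirected graph with non-negative edge costs, and let $f$ be a skew bisupermodular function for which (LP) is feasible. Suppose that $f\le k$, and that every setpair with positive requirement has at most $\gamma$ boundary vertices. Then (LP) has an integral solution of cost at most $\alpha(\gamma)H_k$ times its optimal value. Given a deficiency oracle, such a solution can be found in deterministic polynomial time.*

We deduce this from the case of a single skew family.

**Theorem 4.2.** *Let $\mathcal F$ be a skew family whose members have at most $\gamma$ boundary vertices, and let $x$ be a fractional cover. Then $\mathcal F$ has a cover of cost at most $\alpha(\gamma)\,c\cdot x$.*

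The proof ends with the primal-dual method of [20]. Its extension to setpairs is known; see, for example, [16]. We include a short analysis and do not optimize the constant.

**Lemma 4.3.** *Let $\mathcal F$ be a skew family in which every two members are linked, and let $x$ be a fractional cover. Then $\mathcal F$ has a cover of cost at most $4\,c\cdot x$.*

**Proof.** Start with no edges and with zero dual variables $y_W$. While the residual family is non-empty, raise the variables of its cores uniformly until some edge $e$ covering a core satisfies $\sum_{W:\,e\in\delta(W)}y_W=c_e$, and buy that edge. At the end, scan the edges in reverse order of purchase, and delete each one that is not needed.

Consider any iteration. By reverse deletion, the final edges bought in that iteration or later form an inclusion-minimal cover $J$ of its residual family. Let this family have $\nu$ cores. We claim that

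$$
\sum_{C\text{ a core}}d_J(C)\le4\nu. \tag{6}
$$

Multiplying (6) by the dual increase and summing over the iterations bounds the cost by $4\sum_Wy_W\le4\,c\cdot x$.

To prove (6), choose for each $e\in J$ a *witness* $Y^e$, that is, a member of the residual family covered by $e$ and by no other edge of $J$. Make the choice so as to maximize $\sum_e\rho(Y^e)^2$. For $e\ne e'$, after reversing one witness if necessary, the meet and join of the two witnesses are members. Both are covered by $J$. By (1), one is a witness for $e$ and the other for $e'$. Hence, by (2), $Y^e$ is comparable with $Y^{e'}$ or with its reverse.

Let $Y$ be a witness or the reverse of one, and let $K(Y)$ be the set of cores below $Y$. Every core is linked with $Y$. So by Lemma 2.1, $K(Y)$ and $K(\overline Y)$ partition the cores into two non-empty sets. By the previous paragraph, those sets $K(Y)$ that omit a fixed core form a laminar family. Thus there are at most $4\nu$ distinct sets $K(Y)$.

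Suppose that $e\in J$ covers a core $C$. Assign to $(e,C)$ the set $K(Y)$, where $Y$ is the orientation of $Y^e$ that lies above $C$. It remains to show that this assignment is injective.

Let $(e,C)$ and $(e',C')$ receive the same set $K(Y)=K(Y')$. Then $Y$ is not comparable with $\overline{Y'}$, so we may assume that $Y'\le Y$. The edge $e$ has one end in $C_t\subseteq Y'_t$ and the other in $Y_h\subseteq Y'_h$. It therefore covers $Y'$, and $e=e'$. The arc of $e$ that leaves $Y$ now leaves both $C$ and $C'$. So these cores are dependent, and $C=C'$. ∎

**Proof of Theorem 4.2.** The vector $x$ is a fractional cover of every residual family. There are two cases.

(a) $n\le4\gamma$.

Let $\mathcal K$ initially be the set of cores of $\mathcal F$. While $\mathcal K$ is non-empty, choose $C\in\mathcal K$ with the smallest $\mu(C)$, where halos are taken in the current residual family with respect to the current $\mathcal K$. Buy a cover of $\mathcal H(C)$ of cost at most $\mu(C)$, and remove $C$ from $\mathcal K$.

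A member that remains uncovered is above some anchor other than $C$. Property (A2) passes to subfamilies. So $\mathcal K$ remains a set of anchors, and the residual family is empty when $\mathcal K$ is.

By Theorem 3.1, a step with $j$ anchors costs at most $4\,c\cdot x/j$. By Lemma 2.1, the ratio of the total cost to $c\cdot x$ is at most

$$
4H_{n(n-1)}\le4+8\ln n\le4+8\ln(4\gamma)\le\alpha(\gamma).
$$

(b) $n>4\gamma$.

Call a member *small* if its tail has at most $\gamma$ vertices. The head of a small member has at least $n-2\gamma>n/2$ vertices, so any two such heads meet. By Lemma 2.1, distinct small cores have disjoint tails.

While a small member remains, take the current cores as anchors and cover all their halos. By Theorem 3.1, such a round costs at most $4\,c\cdot x$. A small member that survives the round is above two of these cores. Both are small, so their tails are disjoint. Consequently, after $i$ rounds every small member has at least $2^i$ vertices in its tail. There are at most $1+\log_2\gamma$ rounds if $\gamma\ge1$, and none if $\gamma=0$.

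The residual family is closed under reversal, so both sides of each remaining member now have more than $\gamma$ vertices. Suppose that two remaining members $W,Y$ are not linked. Then one of $W_t\cap Y_t$ and $W_h\cap Y_h$ is empty, and so is one of $W_t\cap Y_h$ and $W_h\cap Y_t$. In each of the four cases, a side of one setpair lies within the boundary of the other. This is impossible, since boundaries have at most $\gamma$ vertices.

Lemma 4.3 now completes the cover. The total ratio is at most $8+4\log_2\max\{1,\gamma\}\le\alpha(\gamma)$. ∎

**Proof of Theorem 4.1.** Let $x$ be optimal for (LP). As in [11], we start with $F=\emptyset$ and run phases $j=k,k-1,\dots,1$. At the start of phase $j$ we have $f-d_F\le j$. Put

$$
\mathcal F=\{W: f(W)-d_F(W)=j\}.
$$

This family is closed under reversal. Its members have positive requirement, so they have at most $\gamma$ boundary vertices. Their sides are non-empty because (LP) is feasible.

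Let $W,Y\in\mathcal F$ be linked. If they do not overlap, then $W$ is comparable with $Y$ or $\overline Y$, and (3) holds. If they overlap, then skew bisupermodularity and (1) show that one of the two pairs in (3) has total deficiency at least $2j$. Neither deficiency exceeds $j$, so both setpairs belong to $\mathcal F$. Hence $\mathcal F$ is a skew family.

Since $x\le1$, each $W\in\mathcal F$ satisfies

$$
x(\delta(W)\setminus F)\ge f(W)-d_F(W)=j .
$$

So the restriction of $x/j$ to $E\setminus F$ is a fractional cover. Apply Theorem 4.2 in the graph $(V,E\setminus F)$, and add the resulting cover to $F$. This costs at most $\alpha(\gamma)\,c\cdot x/j$ and lowers the maximum deficiency to at most $j-1$. Summing over the phases gives the cost bound.

It remains to discuss the running time. We may take $k=\max f$, which is at most $|E|$ by feasibility. During a phase in which the edges $J$ have been bought, the oracle for $F\cup J$ finds a member of $\mathcal F_J$ between any two given setpairs, if one exists. We can also find a minimal such member. Given a member $W$, try each upper bound obtained by moving one vertex of $W$ from the tail to the boundary, or from the boundary to the head. At most $2n$ descents are possible.

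*Finding the cores.* For distinct vertices $s,t$, find a minimal member with $s$ in its tail and $t$ in its head. If a core $C$ has $s\in C_t$ and $t\in C_h$, then by (A2) this search returns $C$. So the cores are the minimal setpairs among those found. The oracle also tests whether an edge set is a cover. These two operations implement Lemma 4.3.

*Covering a halo.* Fix an anchor $C$ and a vertex $t$. By Lemma 2.2(a), the members of $\mathcal H(C)$ with $t$ in the head are closed under $\wedge$ and $\vee$. Given $A\ge C$, find a minimal member $X\ge A$ of the residual family with $t\in X_h$. If the halo has a member $W\ge A$ with $t\in W_h$, then $W\wedge X$ is a member by Lemma 2.2(a). Hence $X\le W$, and $X\in\mathcal H(C)$.

We can thus find the least member of this lattice above any given setpair, or decide that there is none. Identify a setpair $W$ with the disjoint union of $W_t$ and $V\setminus W_h$. The lattice becomes a ring family with a computable description, on which the weight of the leaving arcs is submodular. Minimizing this weight for each $t$ separates over the polyhedron of Theorem 3.2. An optimal vertex can therefore be found in polynomial time [12]. ∎

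**Remarks.** Since $\gamma\le n$, the guarantee is $O(\log n)$ when $k$ is bounded. In a simple graph we have $k\le n^2$, so it is always $O(\log^2n)$. When both $k$ and $\gamma$ are bounded, it is a constant.

We have not been able to remove the factor $H_k$. Our proof works with setpairs of maximum deficiency, where uncrossing produces two setpairs of that same deficiency. With unequal deficiencies, the join of two setpairs may inherit the requirements of both, and Lemma 2.2(b) can fail.

## 5. A Lower Bound on the Integrality Ratio

The next example shows that $\alpha(\gamma)$ cannot be replaced by an absolute constant. It adapts the probabilistic argument used for axis-parallel rectangles by Chen, Pach, Szegedy and Tardos [3] and by Pach and Tardos [19]. The resulting bound does not match Theorem 4.1.

**Proposition 5.1.** *For infinitely many $n$, there are an $n$-vertex multigraph with unit costs and a skew bisupermodular function with values in $\{0,1\}$ for which (LP) has integrality ratio $\Omega(\log\log n)$.*

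**Proof.** Let $r\ge1$ and $m=4r\cdot4^r$. The butterfly network has a point $(i,w)$ for each $0\le i\le m$ and $w\in\{0,1\}^m$. It has an arc from $(i-1,w)$ to $(i,w')$ whenever $w$ and $w'$ agree outside coordinate $i$. Call the points of level $0$ sources and those of level $m$ sinks. Exactly one directed path joins each source to each sink.

Let $V$ consist of the sources and the sinks, so $n=2^{m+1}$. For a point $v$, let $W^v$ have as its tail the sources that reach $v$, and as its head the sinks reached from $v$. Put $f=1$ on these setpairs and their reverses, and $f=0$ elsewhere.

If $W^u$ and $W^v$ are dependent, then $u$ and $v$ lie on a common path, so the setpairs are comparable. The setpairs $W^u$ and $\overline{W^v}$ have disjoint tails. Hence no two setpairs with positive requirement overlap, and $f$ is skew bisupermodular.

Start $r$ labelled paths at each source. At each level below $m$, the points form $2^{m-1}$ pairs, and the points of a pair have the same two successors. Independently for each pair, divide its $2r$ paths uniformly at random into two groups of $r$, one for each successor. Finally, make each path an edge joining its source and its sink. This edge covers $W^v$ exactly when the path passes through $v$. The vector with all entries $1/r$ is feasible and has cost $2^m$.

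Fix a set $J$ of at most $r2^m/4$ labels. At each level below $m$, whatever the earlier choices, at least $2^{m-2}$ pairs carry at most $r$ paths of $J$. Such a pair sends all these paths to its first successor with probability at least $\binom{2r}{r}^{-1}\ge4^{-r}$. In that event $J$ fails to cover the setpair of the second successor. So the probability that $J$ is feasible is at most

$$
\exp\bigl(-4^{-r}\,m\,2^{m-2}\bigr)=\exp(-r2^m).
$$

There are at most $2^{r2^m}$ choices of $J$. Hence, for some outcome, every feasible edge set has more than $r2^m/4$ edges. The integrality ratio then exceeds $r/4=\Omega(\log\log n)$. ∎
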